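# Revisiting the Role of Independence in Multi-Observation Elicitation

Claude

*Autonomous unpublished manuscript*

## Abstract

Property elicitation studies which statistics can be computed by minimizing an expected loss, and with how many parameters. A loss of several independent observations can need far fewer parameters than a loss of one. Casalaina-Martin et al. (2017), who introduced this model, left open whether every statistic elicited in this way extends to dependent observations with the same number of parameters. We prove that it does not. Our counterexamples come from the double sampling losses of gradient temporal difference learning. The least squares solution of a tall system of moment equations in $K$ unknowns is elicited with $K$ parameters, but its smallest extension has exactly $K(K+3)/2$. For every $d$, we also construct a statistic on $O(d^5)$ outcomes that is elicited with one parameter and has no extension with $d$. These bounds require no regularity of the extension and persist under arbitrarily weak dependence. Along a Markov trajectory, an increasing gap between the two observations restores the original number of parameters.

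## 1 Introduction

Minimizing an expected loss is the standard way to learn a statistic. The theory of elicitation (Savage, 1971; Gneiting, 2011) explains which statistics can be learned in this way. A statistic that is not a minimizer can often be computed from a larger one, and the number of parameters required is its elicitation complexity (Lambert et al., 2008; Frongillo & Kash, 2021).

That number can be prohibitive. The collision probability of a distribution on $N$ outcomes, for example, requires $N-1$ parameters. Casalaina-Martin et al. (2017) therefore allow the loss to see several independent observations. With two observations $Y$ and $Y'$, the collision probability is the mean of $\mathbb 1\{Y=Y'\}$, and one parameter is enough.

This construction barely uses independence. The mean of $\mathbb 1\{Y=Y'\}$ is elicitable under every joint law, and independence only determines what that mean is equal to. Casalaina-Martin et al. (2017, Section 3) ask whether an extension to all joint laws is always available, and add: "Proving or constructing a counterexample is an interesting open problem." A positive answer would reduce their model to ordinary elicitation on a larger outcome space.

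We answer the question with an idea from reinforcement learning. Qian & Zhang (2025) minimize the squared norm of an expected update by multiplying two samples. They note that correlation between the samples can destroy the definiteness of the expected update matrix, and they remove the correlation with an increasing time gap. We show that this loss of definiteness cannot be repaired by any other loss with few parameters. Our results are as follows.

- For every number $m\ge2$ of observations, there is a counterexample with three outcomes (Theorem 1).
- For the double sampling loss, the price of an extension is exactly quadratic (Theorem 3).
- In general, the price is not bounded by any function of the original dimension (Theorem 4).
- With an increasing gap, all these statistics can be learned from one Markov trajectory in their original dimension (Theorem 8).

## 2 Background

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. For a subspace $T\subseteq\mathbb R^n$, $\mathrm{Sym}(T)$ is the space of symmetric $n\times n$ matrices whose range lies in $T$.

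Let $\mathcal Y$ be a set of $N$ outcomes. A *property* $\Gamma$ assigns a vector to each distribution $p$ in some subset of $\Delta(\mathcal Y)$. The law of $m$ independent draws from $p$ is $p^m$. Replacing the outcome arguments of a function by a law denotes the expectation under that law.

Let $\mathcal Q\subseteq\Delta(\mathcal Y^m)$. A map $\hat\Gamma:\mathcal Q\to\mathcal R\subseteq\mathbb R^d$ is a *$d$-dimensional report on $\mathcal Q$* if it is elicitable and identifiable. That is, there are $\hat\ell:\mathcal R\times\mathcal Y^m\to\mathbb R$ and $\hat V:\mathcal R\times\mathcal Y^m\to\mathbb R^d$ such that, for all $q\in\mathcal Q$,
$$\{\hat\Gamma(q)\}=\arg\min_{r\in\mathcal R}\hat\ell(r,q),\qquad \hat V(r,q)=0\iff r=\hat\Gamma(q).$$
The report *determines* $\Gamma$ if some link $\psi$ satisfies $\psi(\hat\Gamma(p^m))=\Gamma(p)$ whenever $p^m\in\mathcal Q$ and $\Gamma(p)$ is defined.

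Following Casalaina-Martin et al. (2017), $\Gamma$ is *$(d,m)$-elicitable* if it is determined by a $d$-dimensional report on the product laws. A *$d$-dimensional extension* is such a report on all of $\Delta(\mathcal Y^m)$. The open problem asks whether every $(d,m)$-elicitable property has a $d$-dimensional extension. Reporting a marginal always gives one of dimension $N-1$.

Our lower bounds put no further condition on $\hat\Gamma,\hat\ell,\hat V$ or $\psi$. Our upper bounds use losses with Lipschitz gradients and strongly convex expectations, so no separation relies on encoding many numbers in one.

It is convenient to take $\mathcal Y$ to be the vertices of a regular simplex in $\mathbb R^n$, with $n=N-1$. We scale it so that the uniform law has mean $0$ and covariance $I$, which gives $\|y\|^2=n$. The distribution with mean $h$ is then $p_h(y)=(1+\langle h,y\rangle)/N$, and we write $\Gamma(h)$ for $\Gamma(p_h)$. Every symmetric law of a pair has the form
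$$q(y,y')=p_h(y)p_h(y')+y^\top vy'/N^2,$$
where the symmetric matrix $v$ is the cross-covariance of the two observations. We denote this law by $(h,v)$. Affine functions of symmetric laws correspond bijectively to polynomials $g(h)=c_g+\langle a_g,h\rangle+h^\top B_gh$ with $B_g$ symmetric. The value of $g$ at the law $(h,v)$ is
$$g[h,v]\doteq g(h)+\langle B_g,v\rangle.$$

For $\delta\in(0,1]$, let $\mathcal Q_\delta$ be the set of symmetric laws with $|N^2q(y,y')-1|<\delta$ for all $y,y'$. This is a convex, relatively open set of nearly independent laws. Every extension with $m=2$ restricts to a report on $\mathcal Q_\delta$. Set $\rho\doteq\delta/(4n)$. Since $2\sqrt n\rho+n\rho^2+n\rho<\delta$,
$$\|h\|\le\rho,\ \|v\|_F\le\rho\quad\Longrightarrow\quad(h,v)\in\mathcal Q_\delta.\tag{1}$$

## 3 Double Sampling: A Loss That Needs Independence

Suppose an outcome is a matrix $[\hat A\ \hat b]\in\mathbb R^{\nu\times(K+1)}$ with mean $h=[A\ b]$. Consider the two-observation loss
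$$\ell(w,Y,Y')\doteq\tfrac12\langle\hat Aw+\hat b,\ \hat A'w+\hat b'\rangle+\tfrac\varepsilon2\|w\|^2.\tag{DS}$$
Under independence, its expectation is $\frac12\|Aw+b\|^2+\frac\varepsilon2\|w\|^2$. For $\varepsilon=0$, this is the objective of gradient temporal difference learning (Sutton et al., 2008) and of the unweighted generalized method of moments (Hansen, 1982). The loss elicits
$$\Gamma(h)=-(\varepsilon I+A^\top A)^{-1}A^\top b,\tag{2}$$
and its gradient identifies it. Thus (2) is $(K,2)$-elicitable. When $\varepsilon=0$, we restrict (2) to $A$ of full column rank.

Under dependence, the Hessian of (DS) is $\varepsilon I$ plus the symmetric part of $\mathbb E[\hat A^\top\hat A']$, which can be singular or indefinite. This rules out only one loss. We first show, in a small variant, that the same effect rules out all losses.

**Theorem 1.** *Let $N=3$, $m\ge2$ and $0<\varepsilon\le m^{-2}$. The property $\Gamma(h)=h_2/(\varepsilon+h_1^2)$ is $(1,m)$-elicitable and has no one-dimensional extension to $\Delta(\mathcal Y^m)$.*

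**Proof.** The loss $\frac12(\varepsilon+y_1y_1')w^2-y_2w$ elicits $\Gamma$, and its derivative identifies it. For the lower bound, we use the fact that every report is regular somewhere.

**Lemma 2.** *Let $\hat\Gamma$ be a report of dimension $d\le n$ on a convex, relatively open set $\mathcal Q$. Let $U\subseteq\mathbb R^n$ be nonempty and open, with $p_h^m\in\mathcal Q$ for all $h\in U$. Let $\mathcal N(h)$ be the space of affine functions on $\mathcal Q$ that vanish on the level set of $\hat\Gamma$ through $p_h^m$. This level set is the common zero set of $\mathcal N(h)$ in $\mathcal Q$. Moreover, there is a nonempty open $U_0\subseteq U$ such that:*

*(a) on $U_0$, $\mathcal N(h)$ is continuous and has constant dimension at most $d$;*

*(b) every nonempty open subset of $U_0$ contains a smooth semialgebraic manifold of dimension at least $n-d$ on which $\hat\Gamma(p_h^m)$ is constant.*

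See Appendix C.1 for a proof. Suppose a one-dimensional extension exists, and apply Lemma 2 on the relative interior of $\Delta(\mathcal Y^m)$. As $\Gamma$ is continuous and not constant on $U_0$, we obtain two curves with constant reports $r_1,r_2$ and distinct values $w_1,w_2$ of $\Gamma$.

The $j$-th curve lies on the parabola $h_2=w_j(\varepsilon+h_1^2)$. Along this parabola, $\hat V(r_j,p_h^m)$ is a polynomial in $h_1$ with infinitely many zeros, so it vanishes identically. Both parabolas contain the complex point $h_*=(\mathrm i\sqrt\varepsilon,0)$. Hence $q\doteq\operatorname{Re}p_{h_*}^m$ satisfies $\hat V(r_1,q)=\hat V(r_2,q)=0$.

The entries of $p_{h_*}^m$ sum to one and have arguments at most $m\sqrt{2\varepsilon}<\pi/2$ in absolute value. So $q$ is a probability law. It follows that $r_1=\hat\Gamma(q)=r_2$, which contradicts $w_1\ne w_2$. ∎

## 4 Dimension Analysis of Extensions

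We now take $m=2$ and determine how large an extension must be.

**Theorem 3.** *Let $K\ge1$, $D=K(K+3)/2$, $\nu>16D^5$ and $\delta\in(0,1]$. There is $\varepsilon_0>0$ such that, for all $\varepsilon\in[0,\varepsilon_0]$, every report on $\mathcal Q_\delta$ that determines (2) has dimension at least $D$. An extension of dimension $D$ exists.*

**Theorem 4.** *For every $d\ge1$ and $\delta\in(0,1]$, there is a property $\Gamma:\Delta(\mathcal Y)\to\mathbb R$ with $|\mathcal Y|=O(d^5)$ such that:*

*(a) $\Gamma$ is $(1,2)$-elicitable, by a loss with a Lipschitz derivative whose expectation is strongly convex under every product law;*

*(b) no $d$-dimensional report on $\mathcal Q_\delta$ determines $\Gamma$.*

The difficulty is that a report with spare dimensions can split each level set of $\Gamma$ into many pieces, and two given pieces need not meet at any dependent law. We have to find the right two, although the report is constrained only on the thin set of product laws. We first put the equations of the pieces into a normal form, and then find an intersection by a homotopy argument.

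Both theorems follow from one proposition, which uses the following assumptions.

**Assumption 4.1.** $U\subseteq\{h:\|h\|<\rho\}$ is nonempty and open, and $\Gamma:U\to\mathbb R^K$ is continuous. It satisfies $\bar V(\Gamma(h),h)=0$, where
$$\bar V(w,h)=\alpha(w,h)+\beta(w)F(hh^\top).$$
Here $\alpha$ is continuous and affine in $h$, and $F:\mathrm{Sym}(\mathbb R^n)\to\mathbb R^D$ is linear. The matrix $\beta(w)\in\mathbb R^{K\times D}$ is continuous in $w$ and has rank $K$ on $\Gamma(U)$.

**Assumption 4.2.** Let $k\doteq d+K$ and $s\doteq k(2k+1)$. For every subspace $T$ of codimension at most $2sD^2$, there is a linear $\iota:\mathbb R^D\to\mathrm{Sym}(T)$ with $F(\iota x)=x$ and $\|\iota x\|_F\le\|x\|$.

In words, correlation can move the $D$ quadratic features freely, even when many directions are forbidden. Put $\gamma\doteq\rho/\sqrt D$.

**Proposition 5.** *Suppose Assumptions 4.1 and 4.2 hold with $d<D$, and a $d$-dimensional report on $\mathcal Q_\delta$ determines $\Gamma$. Then there are an index $j$ and a nonempty open $U'\subseteq U$ with the following property. For each $h_0\in U'$, with $w_0=\Gamma(h_0)$, some $x\in\mathbb R^D$ satisfies:*

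*(i) $x_j=\gamma$ and $\beta(w_0)x=0$;*

*(ii) for every unit $e\in\mathbb R^K$, every neighborhood of $w_0$ contains a $w$ with*
$$|e^\top\beta(w)x|<|e^\top\bar V(w,h_0)|.$$

Thus a small report fails to notice some large shift $x$ of the features, and this shift must be unable to cancel the gradient $\bar V$.

**Proof.** We begin with the normal form.

**Lemma 6.** *There are a nonempty open $U_1\subseteq U$ and integers $K\le\kappa\le d$ and $0\le\sigma\le s$ with the following property. For $h\in U_1$, there are polynomials $z_1^h,\dots,z_\kappa^h$ of degree at most two and vectors $u_1^h,\dots,u_\sigma^h$, all continuous in $h$, such that:*

*(a) $(z_1^h,\dots,z_K^h)=\bar V(\Gamma(h),\cdot)$;*

*(b) $z_i^h(h')=0$ whenever $h'\in U$ and $\hat\Gamma(h',0)=\hat\Gamma(h,0)$;*

*(c) the $\kappa+\sigma$ vectors $\nabla z_i^h(h)$ and $u_l^h$ are linearly independent;*

*(d) if $(h',v)\in\mathcal Q_\delta$ satisfies $z_i^h[h',v]=0$, $\langle u_l^h,h'-h\rangle=0$ and $vu_l^h=0$ for all $i,l$, then $\hat\Gamma(h',v)=\hat\Gamma(h,0)$.*

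This is proved in Appendix C.2. Call a symmetric matrix $v$ *neutral at $h$* if $\|v\|_F\le\rho$ and $\langle B_{z_i^h},v\rangle=0$ for all $i$. The next lemma supplies the shift.

**Lemma 7.** *There are $j$ and a nonempty open $U'\subseteq U_1$ such that each $h_0\in U'$ admits an $x$ with $x_j=\gamma$ and the following property. For every subspace $T$ of codimension at most $2s$, some $v\in\mathrm{Sym}(T)$ is neutral at $h_0$ and has $F(v)=x$.*

This is proved in Appendix C.3. Fix such $h_0$ and $x$. Neutrality and Lemma 6(a) give $\beta(w_0)x=0$, which proves (i).

Suppose (ii) fails for some $e$. Then, for all $w$ near $w_0$,
$$|e^\top\beta(w)x|\ge|e^\top\bar V(w,h_0)|.\tag{3}$$
We evaluate the equations attached to a nearby $h$ at the law $(h_0,v)$:
$$\Theta(h,v)\doteq\Big(\big(z_i^h[h_0,v]\big)_{i\le\kappa},\ \big(\langle u_l^h,h_0-h\rangle\big)_{l\le\sigma}\Big)\in\mathbb R^{\kappa+\sigma}.$$
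All homotopies below take values in $\mathbb R^{\kappa+\sigma}\setminus\{0\}$.

*Step 1: $\Theta(\cdot,0)$ is not null-homotopic.* Let $\Sigma$ be the span of the vectors in Lemma 6(c) at $h_0$. Let $L:\Sigma\to\mathbb R^{\kappa+\sigma}$ list the inner products with those vectors, so that $L$ is invertible. Since $z_i^h(h)=0$, for $h=h_0+\xi$ with $\xi\in\Sigma$ we have
$$z_i^h(h_0)=-\langle\nabla z_i^h(h),\xi\rangle+\xi^\top B_{z_i^h}\xi.$$
Continuity in $h$ then gives $\Theta(h_0+\xi,0)=-L\xi+o(\|\xi\|)$.

Let $\mathbb S$ be a sphere in $h_0+\Sigma$ centered at $h_0$. If its radius is small enough, then $\mathbb S\subseteq U_1$, (3) holds on $\Gamma(\mathbb S)$, and $\Theta(\cdot,0)$ is nonzero on $\mathbb S$ and homotopic to $-L\xi$. By Fact B.4, it is not null-homotopic.

*Step 2: neutral correlations create no zeros.* For $\eta\ge0$, define the compact set
$$\mathcal K_\eta\doteq\{(h,v):h\in\mathbb S,\ v\text{ neutral at }h_0,\ vu_l^{h_0}=0\text{ and }\|vu_l^h\|\le\eta\text{ for all }l\}.$$
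Suppose $(h,v)\in\mathcal K_0$ and $\Theta(h,v)=0$. By (1), $(h_0,v)\in\mathcal Q_\delta$. Applying Lemma 6(d) at $h_0$ and at $h$ gives
$$\hat\Gamma(h_0,0)=\hat\Gamma(h_0,v)=\hat\Gamma(h,0).$$
Lemma 6(b) now gives $z_i^h(h_0)=0$ for all $i$. Hence $\Theta(h,0)=0$, contrary to Step 1.

So $\Theta$ has no zero on $\mathcal K_0$. By compactness, there are $\eta,\theta>0$ such that $\|\Theta\|\ge\theta$ on $\mathcal K_\eta$.

*Step 3: correlations cancel one coordinate.* Pad $e$ with zeros to a vector $\bar e\in\mathbb R^{\kappa+\sigma}$. By Lemma 6(a),
$$\langle\bar e,\Theta(h,v)\rangle=e^\top\bar V(\Gamma(h),h_0)+e^\top\beta(\Gamma(h))F(v).$$
For each $h\in\mathbb S$, apply Lemma 7 with $T$ the orthogonal complement of all the $u_l^h$ and $u_l^{h_0}$. By (3), we can multiply the resulting matrix by a number in $[-1,1]$ to obtain $v_h$ with
$$(h,v_h)\in\mathcal K_0,\qquad\langle\bar e,\Theta(h,v_h)\rangle=0.$$
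Now consider the relaxed conditions
$$(h',v)\in\mathcal K_\eta,\qquad|\langle\bar e,\Theta(h',v)\rangle|<\theta.\tag{4}$$
They are convex in $v$, and $v_h$ satisfies them for all $h'\in\mathbb S$ near $h$. A finite partition of unity therefore gives a continuous map $\bar v$ on $\mathbb S$ such that $(h,\bar v(h))$ satisfies (4) for every $h$.

*Step 4: contradiction.* For $\tau\in[0,1]$, we have $(h,\tau\bar v(h))\in\mathcal K_\eta$. Thus $\Theta(\cdot,0)$ is homotopic to $\Theta(\cdot,\bar v(\cdot))$. The latter has norm at least $\theta$, while its component along $\bar e$ is less than $\theta$ in absolute value. It is therefore never a multiple of $\bar e$, and the straight-line homotopy to the constant $\bar e$ avoids zero. This contradicts Step 1. ∎

**Proof of Theorem 3.** For the upper bound, use the squared loss to report the means of
$$\tfrac12(\hat A^\top\hat A'+\hat A'^\top\hat A)\quad\text{and}\quad\tfrac12(\hat A^\top\hat b'+\hat A'^\top\hat b).$$
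These $D$ numbers determine (2) on product laws.

Suppose a report of dimension $d<D$ exists. Through a Frobenius-orthonormal basis, identify $\mathbb R^D$ with the symmetric matrices
$$x=\begin{pmatrix}S&c\\c^\top&0\end{pmatrix},\qquad S\in\mathbb R^{K\times K}.$$
Let $F$ be the linear map that sends $hh^\top$ to the matrix with $S=A^\top A$ and $c=A^\top b$. Set $\beta(w)x=Sw+c$, $\alpha(w,h)=\varepsilon w$ and $\varepsilon_0=\gamma/(2\sqrt{K+2})$. Assumption 4.1 holds on
$$U=\{h:\|h\|<\min(\rho,\sqrt{\varepsilon_0}),\ \operatorname{rank}A=K,\ \|\Gamma(h)\|<1\},$$
which is open and contains points with $b=0$.

For Assumption 4.2, note that $2sD^2\le16D^4$ and $K+1\le D$. Let $e_1,\dots,e_{K+1}$ be the standard basis of $\mathbb R^{K+1}$. Given $T$, requiring $t_i\doteq\operatorname{vec}(\omega e_i^\top)\in T$ for all $i$ imposes fewer than $\nu$ linear conditions on $\omega\in\mathbb R^\nu$. For a unit solution, the $t_i$ are orthonormal, and $\iota x=\sum_{i,l}x_{il}t_it_l^\top$ has the required properties.

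Take $h_0$ and $x$ from Proposition 5. By (i), $c=-Sw_0$, so
$$\gamma^2\le\|S\|_F^2+2\|c\|^2\le(K+2)\|S\|^2.$$
At $h_0$, the matrix $S_0\doteq\varepsilon I+A^\top A$ is positive definite, with $\|S_0\|\le2\varepsilon_0\le\|S\|$. Hence $S_0^{-1/2}SS_0^{-1/2}$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$, and some unit $e$ satisfies $Se=\lambda S_0e$. For every $w$,
$$e^\top\beta(w)x=e^\top S(w-w_0)=\lambda e^\top S_0(w-w_0)=\lambda e^\top\bar V(w,h_0).$$
This contradicts (ii). ∎

In Theorem 3, the report has to control every entry of the Hessian. A scalar loss has only one such entry. To get an unbounded separation, we let that entry run through many different quadratic features inside every interval.

**Proof of Theorem 4.** Let $D=d+1$, $\nu=6D^4+1$ and $n=D\nu+1$. Split $h=(h^{(0)},h^{(1)},\dots,h^{(D)})$ into a scalar and $D$ blocks of size $\nu$, and split outcomes in the same way.

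Partition $\mathbb R$ into Borel sets $I_1,\dots,I_D$, each of positive measure in every interval. To construct them, enumerate the pairs of a rational interval and an index. For each pair, assign to that index a compact nowhere dense set of positive measure that lies in the interval and avoids the earlier sets. Add all remaining points to $I_1$.

Put $\beta_j(w)=\int_0^w\mathbb 1_{I_j}(t)\,dt$ and $\varepsilon=\gamma/2$. Define $\ell(w,y,y')=\int_0^wV(t,y,y')\,dt$, where
$$V(w,y,y')=\varepsilon w-y^{(0)}+\sum_{j=1}^D\beta_j(w)\langle y^{(j)},y'^{(j)}\rangle.$$
The function $V$ is Lipschitz in $w$. Its expectation under $p_h^2$ is
$$\bar V(w,h)=\varepsilon w-h^{(0)}+\sum_{j=1}^D\beta_j(w)\|h^{(j)}\|^2,$$
whose difference quotients in $w$ lie in $[\varepsilon,\varepsilon+\|h\|^2]$. Let $\Gamma(h)$ be its unique root. This proves (a). Also, $\Gamma$ is continuous and strictly increasing in $h^{(0)}$.

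Let $F(v)$ list the traces of the $D$ diagonal blocks of $v$ of size $\nu$, and let $U=\{h:\|h\|<\rho,\ h^{(0)}>0\}$. On $U$ we have $\Gamma>0$. Since $\sum_j\beta_j(w)=w$, Assumption 4.1 holds with $K=1$. A subspace $T$ of codimension at most $2sD^2\le6D^4$ contains a unit vector $t_j$ supported on block $j$, for each $j$. So $\iota x=\sum_jx_jt_jt_j^\top$ verifies Assumption 4.2.

Suppose (b) fails, and take $j$ and $U'$ from Proposition 5. The set $\Gamma(U')$ contains an interval. We can therefore choose $h_0\in U'$ so that $w_0$ is a Lebesgue density point of $I_j$. By (i), as $w\to w_0$,
$$\beta(w)x=(\beta(w)-\beta(w_0))x=(\gamma+o(1))(w-w_0).$$
On the other hand, $|\bar V(w,h_0)|\le(\varepsilon+\rho^2)|w-w_0|$. Since $\rho<1/(2\sqrt D)$, we have $\varepsilon+\rho^2<\gamma$. This contradicts (ii). ∎

## 5 Finite Sample Analysis with an Increasing Gap

Independent pairs are rarely available in a data stream. Suppose instead that $Y_t=\phi(X_t)$, where $\{X_t\}$ is an irreducible aperiodic Markov chain on a finite set. Let $\pi$ be the stationary law of $Y_t$.

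Pairing observations at a constant gap $f\ge1$ leads back to the extension problem. Indeed, given $q\in\mathcal Q_\delta$, draw each $Y_{t+f}$ from $q(\cdot\mid Y_t)$. The last $f$ outcomes form an irreducible aperiodic chain, and in stationarity $(Y_t,Y_{t+f})$ has law $q$. A report that is well posed for all such streams is thus subject to Theorems 3 and 4.

The increasing gap of Qian & Zhang (2025) avoids these bounds. Let $\Pi$ be the projection onto a closed ball, start from a point $w_0$ in that ball, and update
$$w_{t+1}=\Pi\Big(w_t-\frac{c}{t+1}\nabla_w\ell(w_t,Y_t,Y_{t+f(t)})\Big).\tag{5}$$

**Theorem 8.** *Suppose $\nabla_w\ell$ is Lipschitz in $w$, and $\ell(\cdot,\pi^2)$ is $\mu$-strongly convex with minimizer $w_*$ in the ball. Let $c\ge1/(2\mu)$. Let $f$ be nondecreasing, with $\sum_t\chi^{f(t)}<\infty$ for all $\chi\in(0,1)$. Then (5) satisfies*
$$\mathbb E\|w_t-w_*\|^2=O\big(f(t)\ln(t)/t\big).$$

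The proof, in Appendix A, adapts the argument of Qian & Zhang (2025) from quadratic to general losses. With $f(t)=\lfloor\ln^2(t+1)\rfloor$, the property in Theorem 4 is learned at rate $O(\ln^3(t)/t)$. This uses one parameter and $O(\ln^2t)$ stored outcomes, and requires no knowledge of the mixing time.

## 6 Related Work

The closest work is Casalaina-Martin et al. (2017). Their constructions for the variance, norms and central moments report expectations of kernels, so they extend to all joint laws. They also note, following Frongillo & Kash (2014), that a loss extends in a suitable sense to mixtures of product laws. Our results are consistent with this. Our losses remain strongly convex under such mixtures, and the obstruction comes from negatively correlated pairs. Frongillo et al. (2019) study a different imperfection, in which the observations come from nearby covariates.

Jia (2026) proves an unbounded gap between identification and elicitation complexity for central moments, also without regularity assumptions. That result concerns a single observation. It does not address extensions, for which the property is prescribed only on the nonconvex set of product laws. We know of no earlier separation between multi-observation elicitation and its extensions.

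Double sampling in reinforcement learning goes back to Baird (1995). Yao (2023) studies it for the objective (DS) with independent data, and Qian & Zhang (2025) with Markovian data. The latter's remark on constant gaps is the starting point of our counterexamples.

Among our tools, the use of the concave Bayes risk is classical (Savage, 1971). The splitting in Lemma 6 is an elementary case of polynomial regularization (Schmidt, 1985; Ananyan & Hochster, 2020). The partition of unity in Proposition 5 is the approximate selection argument of Michael (1956).

## 7 Conclusion

We have answered the extension problem of Casalaina-Martin et al. (2017) in the negative. For a tall system of moment equations, no extension improves on reporting the normal equations. For general properties, one parameter under independence can require arbitrarily many under dependence. An increasing gap recovers the saving on a single trajectory.

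Two quantitative questions remain. The worst extension of a $(1,2)$-elicitable property needs $\Omega(N^{1/5})$ parameters in our construction, whereas the upper bound is $N-1$. Also, the loss in Theorem 4 is not twice differentiable, and for smooth losses our largest separation is the quadratic one in Theorem 3.

## References

- T. Ananyan and M. Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. *Journal of the AMS*, 2020.
- L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.
- S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
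- R. Frongillo and I. Kash. General truthfulness characterizations via convex analysis. *WINE*, 2014.
- R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 2021.
- R. Frongillo, N. Mehta, T. Morgan, and B. Waggoner. Multi-observation regression. *AISTATS*, 2019.
- T. Gneiting. Making and evaluating point forecasts. *JASA*, 2011.
- L. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 1982.
- W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.
- J. Jia. An unbounded gap between identification and identifiable elicitation: Central moments. arXiv:2610.24009, 2026.
- N. Lambert, D. Pennock, and Y. Shoham. Eliciting properties of probability distributions. *EC*, 2008.
- E. Michael. Continuous selections I. *Annals of Mathematics*, 1956.
- X. Qian and S. Zhang. Revisiting a design choice in gradient temporal difference learning. *ICLR*, 2025. arXiv:2308.01170.
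- L. Savage. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- W. Schmidt. The density of integer points on homogeneous varieties. *Acta Mathematica*, 1985.
- R. Sutton, C. Szepesvári, and H. Maei. A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. *NIPS*, 2008.
- H. Yao. A new gradient TD algorithm with only one step-size. arXiv preprint, 2023.

## A Proof of Theorem 8

We use the conditioning argument of Bhandari et al. (2018), with the gap handled as in Qian & Zhang (2025). The constants $C$ below do not depend on $t$. Define
$$\Lambda_t(w)\doteq\big\langle w-w_*,\ \nabla\ell(w,\pi^2)-\nabla\ell(w,Y_t,Y_{t+f(t)})\big\rangle.$$
On the ball, the gradients and $\Lambda_t$ are uniformly bounded and Lipschitz. Let $\Delta_t=\mathbb E\|w_t-w_*\|^2$. Nonexpansiveness of $\Pi$, strong convexity and $2\mu c\ge1$ give
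$$(t+1)\Delta_{t+1}\le t\Delta_t+2c\,\mathbb E\Lambda_t(w_t)+\frac{C}{t+1}.\tag{6}$$

Suppose $t\ge4f(t)$, and put $t'=t-2f(t)$. The iterate $w_{t'}$ is a function of $X_0,\dots,X_{t-f(t)}$. The chain mixes geometrically, at some rate $\chi\in(0,1)$. So, given these states, the law of $(Y_t,Y_{t+f(t)})$ is within $C\chi^{f(t)}$ of $\pi^2$ in total variation. Hence $\mathbb E\Lambda_t(w_{t'})\le C\chi^{f(t)}$. Since $t'\ge t/2$, we also have $\|w_t-w_{t'}\|\le Cf(t)/(t+1)$. Therefore
$$\mathbb E\Lambda_t(w_t)\le C\Big(\chi^{f(t)}+\frac{f(t)}{t+1}\Big).$$
If $t<4f(t)$, the same bound follows from the boundedness of $\Lambda_t$. Summing (6) yields $t\Delta_t\le C(1+f(t))(1+\ln t)$. ∎

## B Auxiliary Results

**Fact B.1** (Hurewicz & Wallman, 1941, Theorem VI.7). A continuous map from a closed $n$-dimensional ball to $\mathbb R^d$, $d\le n$, has a fiber of topological dimension at least $n-d$.

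**Fact B.2** (van den Dries, 1998, Chapters 3, 4, 6 and 7).

1. A semialgebraic set is a finite union of locally closed smooth semialgebraic manifolds. The largest of their dimensions is its topological dimension.
2. A semialgebraic family of sets of dimension at most $a$, indexed by a set of dimension at most $b$, has a union of dimension at most $a+b$.
3. A semialgebraic family of nonempty sets has a semialgebraic selection.
4. Every semialgebraic map is continuous on each piece of some finite partition of its domain into locally closed sets.

**Fact B.3** (Helly's theorem). If a family of compact convex subsets of $\mathbb R^{D-1}$ has empty intersection, then so does a subfamily with at most $D$ members.

**Fact B.4** (Brouwer). The restriction of an invertible linear map of $\mathbb R^a$, $a\ge1$, to a sphere centered at $0$ is not null-homotopic in $\mathbb R^a\setminus\{0\}$.

## C Proofs of Technical Lemmas

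Continuity and semialgebraicity of subspaces refer to their orthogonal projections.

### C.1 Proof of Lemma 2

By identifiability, the level set through $q$ is $\mathcal Q\cap(q+\mathcal L(q))$, where $\mathcal L(q)$ is a subspace of codimension at most $d$ among the directions of $\mathcal Q$. Since $\mathcal Q$ is relatively open, the affine functions that vanish on this level set are those that vanish on $q+\mathcal L(q)$. This proves the first assertion.

We claim that if $q_i\to q\in\mathcal Q$, $\xi_i\in\mathcal L(q_i)$ and $\xi_i\to\xi$, then $\xi\in\mathcal L(q)$. The Bayes risk $G(q)=\min_r\hat\ell(r,q)$ is finite and concave, hence continuous on $\mathcal Q$. For a small fixed $\tau>0$ and all large $i$, it is affine on the segment $q_i+[-\tau,\tau]\xi_i$. It is therefore affine on $q+[-\tau,\tau]\xi$. The affine function $\hat\ell(\hat\Gamma(q),\cdot)$ dominates $G$ and equals it at the midpoint $q$, so the two agree on the whole segment. As minimizers are unique, $\hat\Gamma$ is constant there. This proves the claim.

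Choose $h_1\in U$ that minimizes $\dim\mathcal L(p_h^m)$. By the claim, as $h$ approaches any such minimizer, every subsequential limit of $\mathcal L(p_h^m)$ lies in the subspace at the minimizer. By minimality, it equals that subspace. Thus the dimension is constant near $h_1$, and $\mathcal L(p_h^m)$ is continuous there. This gives (a).

For $h$ near $h_1$, the affine space $p_h^m+\mathcal L(p_h^m)$ meets $p_{h_1}^m+\mathcal L(p_{h_1}^m)^\perp$ in a single point $R(h)$, where the complement is taken among the directions of $\mathcal Q$. On a small neighborhood $U_0$ of $h_1$, this point lies in $\mathcal Q$ and is continuous in $h$. Moreover, $R(h)=R(h')$ exactly when the two reports agree.

The map $R$ takes values in an affine space of dimension at most $d$. By Fact B.1, its restriction to any closed ball in $U_0$ has a fiber of dimension at least $n-d$. That fiber is defined within the ball by the polynomial equations $\hat V(r,p_h^m)=0$ for a fixed $r$. Fact B.2 now gives (b). ∎

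### C.2 Proof of Lemma 6

Assumption 4.2 forces $n>d$. Apply Lemma 2 on $\mathcal Q_\delta$, and view $\mathcal N(h)$ as a space of polynomials of degree at most two. Let $\mathcal M(h)$ be the span of $\mathcal N(h)$ and the components of $\bar V(\Gamma(h),\cdot)$. It has dimension at most $k$ and depends only on the report at $(h,0)$. Its elements vanish at every $h'\in U$ with that report. After restricting to the open subset of $U_0$ on which its dimension is largest, $\mathcal M(h)$ is continuous.

*Splitting by rank.* For a subspace $E\subseteq\mathbb R^n$, call $g$ *low* if $a_g$ and the range of $B_g$ lie in $E$. The value of a low polynomial depends only on the projection of its argument onto $E$. Let $P$ be the projection onto $E^\perp$.

We claim that every space $\mathcal M$ of dimension at most $k$ admits an $E$ with $\dim E\le s$ such that
$$\text{each }g\in\mathcal M\text{ is low or has }\operatorname{rank}(PB_g)>2k.\tag{7}$$
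Start with $E=\{0\}$. If some $g$ violates (7), add $a_g$ and the range of $B_g$ to $E$. This increases $\dim E$ by at most $2k+1$ and strictly enlarges the subspace of low elements of $\mathcal M$. The process stops after at most $k$ steps, which proves the claim.

Condition (7) is semialgebraic in $(\mathcal M,E)$. By Fact B.2, we can choose $E$ as a function of $\mathcal M$ that is continuous on each of finitely many locally closed pieces. Refine the pieces so that $E$ and the low subspace have constant dimensions on each.

The preimages of these pieces under $h\mapsto\mathcal M(h)$ are locally closed. A locally closed set with empty interior is nowhere dense, so one preimage contains a nonempty open set $U_2$. On $U_2$, write $E(h)$ for the chosen subspace, $\sigma$ for its dimension, and $\kappa$ for the codimension of the low subspace in $\mathcal M(h)$.

*Choosing the polynomials.* No nontrivial combination $e^\top\bar V(\Gamma(h),\cdot)$ is low. Otherwise $e^\top\beta(\Gamma(h))F(v)=0$ for all $v\in\mathrm{Sym}(E(h)^\perp)$. This is impossible, because $F$ maps that space onto $\mathbb R^D$ and $\beta(\Gamma(h))$ has rank $K$. In particular, $\kappa\ge K$.

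By Lemma 2(b), $U_2$ contains a manifold $M$ of dimension at least $n-d$ with constant report. Both $\mathcal M(h)$ and $E(h)$ are constant on $M$. Complete the components of $\bar V$ to a basis $z_1,\dots,z_\kappa$ of a complement of the low subspace.

For each unit $\lambda\in\mathbb R^\kappa$, (7) shows that
$$\Big\{h:P\sum_i\lambda_i\nabla z_i(h)=0\Big\}$$
is empty or an affine space of codimension greater than $2k$. By Fact B.2, the union of these sets has dimension less than $n-k$, so it does not contain $M$. Choose $h_1\in M$ outside the union. The gradients $\nabla z_i(h_1)$ are independent modulo $E(h_1)$. They are also normal to $M$, because the $z_i$ vanish on $M$. Hence $\kappa\le d$.

For $h$ near $h_1$, define the first $K$ polynomials by (a). Define the others by projecting $z_{K+1},\dots,z_\kappa$ onto $\mathcal M(h)$. Let the $u_l^h$ be a continuous basis of $E(h)$. Then (a) and (b) hold, and by continuity (c) holds on a neighborhood $U_1\subseteq U_2$ of $h_1$.

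*Verifying (d).* The gradient of a low polynomial lies in $E(h)$. By (c) and a dimension count, the $z_i^h$ and the low polynomials together span $\mathcal M(h)$. Under the conditions of (d), every low $g\in\mathcal M(h)$ satisfies $g(h')=g(h)=0$ and $\langle B_g,v\rangle=0$. Thus every element of $\mathcal M(h)$ vanishes at the law $(h',v)$. Since $\mathcal N(h)\subseteq\mathcal M(h)$, that law has the same report as $(h,0)$. ∎

### C.3 Proof of Lemma 7

For $h\in U_1$ and a subspace $T$ of codimension at most $2s$, let
$$W(h,T)\doteq\{F(v):v\in\mathrm{Sym}(T)\text{ is neutral at }h\}.$$
This set is compact and convex. Let $C_j$ be the set of $h\in U_1$ for which $\bigcap_TW(h,T)$ contains a point $x$ with $x_j=\gamma$.

We first show that $C_1,\dots,C_D$ cover $U_1$. Suppose $h$ belongs to none of them. For each $j$, Fact B.3 gives at most $D$ subspaces $T$ whose sets $W(h,T)$ have no common point in the hyperplane $\{x_j=\gamma\}$. Let $T_*$ be the intersection of all these subspaces, over all $j$. Its codimension is at most $2sD^2$, so Assumption 4.2 provides a map $\iota$ for $T_*$.

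Since $\kappa\le d<D$, some $x$ with $\|x\|=\rho$ satisfies $\langle B_{z_i^h},\iota x\rangle=0$ for all $i$. One of its coordinates has $|x_j|\ge\gamma$. After multiplying $x$ by a number in $[-1,1]$, we have $x_j=\gamma$. Now $\iota x$ is neutral at $h$, so $x\in W(h,T)$ for every chosen $T$. This is a contradiction.

Next, each $C_j$ is closed in $U_1$. Let $h_i\to h\in U_1$, with $h_i\in C_j$ witnessed by $x^i$. The $x^i$ are bounded, so along a subsequence $x^i\to x$, with $x_j=\gamma$. Fix $T$, and choose $v_i\in\mathrm{Sym}(T)$ neutral at $h_i$ with $F(v_i)=x^i$. Any limit point of the $v_i$ is neutral at $h$ and is mapped to $x$. Hence $x\in W(h,T)$ for every $T$.

Finitely many closed sets cover $U_1$, so one of them contains a nonempty open set $U'$. ∎
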